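# A Short Spectral Proof of Closed-Loop Stability for Coupled Linear Parabolic ODE-PDE-ODE Systems

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper gives a short proof of the closed-loop stability theorem of Deutscher and Gehring, together with a necessary correction of its statement. The plant consists of $n$ coupled reaction-diffusion equations, actuated through an ODE at one boundary and measured through an ODE at the other. One coercivity estimate gives well-posedness and reduces stability to locating the exponential solutions. For a given backstepping design, these are read off from the target systems. This removes four auxiliary boundary value problems and four nonresonance assumptions. The original $L_2$-estimate turns out to hold exactly when the feedback contains no time derivative of a boundary value. Otherwise it holds, with the same rate, after that boundary value is absorbed into the actuator states, and it also holds in the $H^2$-norm. In addition, a compensator satisfying the uncorrected estimate is constructed without kernel equations. It requires two Hautus conditions, which follow from the original hypotheses. A scalar example illustrates the correction.

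**Index Terms**—Parabolic systems, ODE-PDE-ODE systems, output feedback, separation principle, analytic semigroups, backstepping.

## I. Introduction

### A. Motivation and Literature Review

A diffusion process with lumped actuator and sensor dynamics is described by a parabolic PDE placed between two ODEs. Wang and Krstic [2] stabilize such a system for one heat equation, using backstepping and a Lyapunov function that contains the $H^1$-norm. Deutscher and Gehring [1] treat $n$ coupled equations with spatially varying coefficients and two-way coupling at both ends, building on the kernel equations solved in [3]. Their main result, [1, Th. 3], states that an observer-based compensator gives a well-posed closed loop, whose decay rate is the smaller of the rates assigned to the feedback and to the observer. A simplified derivation of backstepping state feedbacks for ODE-PDE-ODE systems is due to Gehring [4].

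The stability proof in [1] starts from two target cascades and decouples them by four more transformations. Each of these needs a boundary value problem (BVP), whose solvability rests on a nonresonance assumption, Jordan chains and a reciprocity relation for fundamental matrices. The observer is then rewritten in the coordinates of the controller, semigroup results from an earlier paper are invoked, and the estimate is carried back through all transformations.

An older route to stabilization is the *spectral approach* of Fattorini [5] and Triggiani [6] (see also [7, Ch. 5]). Badra and Takahashi [8] use it to reduce stabilizability of parabolic systems to unique continuation for a stationary problem. Two recent papers are close in method to the present one. Natarajan and Paunonen [9] apply sesquilinear forms and eigenvector tests to a parabolic system in series with an input filter and an output filter. Priyasad [10] obtains state feedbacks with prescribed decay for dynamic boundary conditions. The form method, the modal decomposition, the use of unique continuation and the removal of an input derivative by a shift of the state are all established ideas, and none of them is claimed as new here.

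### B. Contributions

The first contribution is a proof of the closed-loop theorem in which the backstepping transformations act only on exponential solutions. All that is needed of them, beyond their defining property, is injectivity. The four decoupling BVPs and their nonresonance assumptions disappear, and the observer is never transformed into the controller coordinates. The whole proof consists of Lemma 1, Lemma 2 and the first part of Appendix D.

The second contribution is a correction. The feedback of [1] in general contains the derivative $\partial_t\hat x(1,t)$. When this term is absent, [1, Th. 3] is proved as stated. When it is present, the estimate as printed is false, and this case includes the numerical example of [1]. The estimate is then proved, for the same compensator, initial states and decay rate, with a multiple of $\hat x(1,t)$ subtracted from the actuator states. It is also proved in the $H^2$-norm of the original variables.

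The third contribution concerns existence. The theorem of [1] presupposes that a design has been carried out, which involves four systems of kernel equations. Here a compensator is obtained from two Hautus conditions by finite-dimensional pole placement. Under the hypotheses of [1, Th. 3], it satisfies the printed conclusion with no correction and with the same rate. Under the four plant assumptions of [1], an initial value problem (IVP) in the spatial variable verifies the Hautus conditions everywhere except at the finitely many zeros of the actuator and the sensor. The diffusion coefficients need not be distinct.

No lemma or theorem of [1], and no solvability result for kernel equations, is used. From [1] only the description of its compensator is taken. The analytical tools are four textbook facts, stated in Appendix A.

### C. Organization

Section II describes the plant, the compensators and the statement to be proved. Section III reduces stability to exponential solutions. Sections IV and V settle the existence of feedbacks and observers, and may be skipped if only the backstepping compensator is of interest. The closed-loop theorem follows in Section VI and the example in Section VII.

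*Notations*: A prime denotes differentiation in $z$, a star the conjugate transpose, and $\sigma(\cdot)$ the spectrum. An operator is called real if it commutes with complex conjugation. Boundary conditions are abbreviated as BCs.

## II. Problem Formulation

The plant is the *ODE-PDE-ODE system*

$$
\begin{aligned}
\partial_t x(z,t)&=\Lambda(z)\partial_z^2x(z,t)+A(z)x(z,t)\\
\partial_zx(0,t)&=Q_0x(0,t)+C_0w_0(t)\\
\partial_zx(1,t)&=Q_1x(1,t)+C_1w_1(t)\\
\dot w_0(t)&=F_0w_0(t)+B_0x(0,t)\\
\dot w_1(t)&=F_1w_1(t)+B_1x(1,t)+Bu(t)\\
y(t)&=Cw_0(t)
\end{aligned}\tag{1}
$$

for $z\in(0,1)$ and $t>0$. The vectors $x$, $u$ and $y$ have $n$ components, and $w_i$ has $n_i$ components. All coefficients are real. The matrices $A$ and $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_n)$ are continuous on $[0,1]$, with $\lambda_i>0$.

In [1], the coefficients are smoother, the $\lambda_i$ are distinct and the $Q_i$ are diagonal. None of this is required here. The remaining plant assumptions of [1] are used only where they are named:

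- (A1) $(F_0,B_0)$ is controllable,
- (A2) $(C_1,F_1)$ is observable,
- (A3) $\det(C_1B)\ne0$,
- (A4) $\det(CB_0)\neq0$.

The state $\xi=(w_0,w_1,x)$ belongs to $X=\mathbb C^{n_0}\oplus\mathbb C^{n_1}\oplus(L_2(0,1))^n$. For $k=1,2$, let $X_k$ be the subspace with $x\in(H^k(0,1))^n$. The norms are

$$
\|\xi\|^2=|w_0|^2+|w_1|^2+\int_0^1x^*\Lambda^{-1}x\,\mathrm dz,\qquad
\|\xi\|_k^2=\|\xi\|^2+\sum_{j=1}^k\int_0^1|x^{(j)}|^2\,\mathrm dz, \tag{2}
$$

and the same symbols are used on direct sums. Write (1) as $\dot\xi=\mathcal A\xi+\mathcal Bu$, $y=\mathcal C\xi$. Here $\mathcal Bu=(0,Bu,0)$, $\mathcal C\xi=Cw_0$, and $D(\mathcal A)$ consists of those $\xi\in X_2$ that satisfy the two BCs.

A *state feedback* is a law

$$
u(t)=\mathcal K\xi(t)+J\,\partial_tx(1,t) \tag{3}
$$

with $J\in\mathbb R^{n\times n}$ and a real bounded operator $\mathcal K:X_2\to\mathbb C^n$. Equations (1) and (3) form the *state feedback loop*. An *observer* is a system

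$$
\begin{aligned}
\partial_t\hat x&=\Lambda\partial_z^2\hat x+A\hat x+L(z)\Delta\\
\partial_z\hat x(0,t)&=Q_0\hat x(0,t)+C_0\hat w_0+L_0^0\Delta+L_0^1\dot\Delta\\
\partial_z\hat x(1,t)&=Q_1\hat x(1,t)+C_1\hat w_1+L_1\Delta\\
\dot{\hat w}_0&=F_0\hat w_0+B_0\hat x(0,t)+M_0\Delta\\
\dot{\hat w}_1&=F_1\hat w_1+B_1\hat x(1,t)+Bu+M_1\Delta
\end{aligned}\tag{4}
$$

with $\Delta=y-C\hat w_0$ and real gains. The entries of $L$ lie in $L_2(0,1)$, so that (4) is an equation in $X$. The *compensator* consists of (4) and

$$
u(t)=\mathcal K\hat\xi(t)+J\,\partial_t\hat x(1,t). \tag{5}
$$

The closed-loop state is $x_{cl}=(\xi,\hat\xi)$.

Subtracting (4) from (1) cancels $u$ and gives the autonomous *error dynamics* for $e=\xi-\hat\xi=(e_0,e_1,e_x)$. In particular,

$$
\Delta=Ce_0,\qquad \dot\Delta=C(F_0-M_0C)e_0+CB_0e_x(0,t). \tag{6}
$$

A *solution* of any of these systems takes values in $X_2$, or in $X_2\oplus X_2$ for the closed loop. It is continuous for $t\ge0$, and it is continuously differentiable and satisfies the equations for $t>0$. An initial state in that space is *compatible* if it satisfies the BCs, with $\dot\Delta$ read from (6).

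**Definition 1 (Backstepping design).** The feedback (3) is a *backstepping design* if some transformation

$$
\begin{aligned}
p_0&=U_0w_0\\
h(z)&=x(z)+\int_0^zV(z,\zeta)x(\zeta)\,\mathrm d\zeta+N(z)w_0\\
p_1&=U_1w_1+\ell(w_0,x),
\end{aligned}\tag{7}
$$

with invertible matrices $U_i$, a bounded kernel $V$ and a linear map $\ell$, carries the solutions of the state feedback loop into solutions of a cascade

$$
\begin{aligned}
\dot p_1&=G_1p_1\\
\partial_th&=\Lambda\partial_z^2h-\mu h-E(z)h(0,t)\\
\partial_zh(0,t)&=0\\
\partial_zh(1,t)&=D_1p_1-\int_0^1\bar E(\zeta)h(\zeta,t)\,\mathrm d\zeta\\
\dot p_0&=G_0p_0+D_0h(0,t).
\end{aligned}\tag{8}
$$

In (8), either $E$ is strictly lower triangular and $\bar E=0$, or $\bar E$ is strictly upper triangular and $E=0$. The *rate* of the design is

$$
\alpha=\min\{\mu,\,-\max\operatorname{Re}\sigma(G_0),\,-\max\operatorname{Re}\sigma(G_1)\}.
$$

The observer (4) is a backstepping design if the same holds for the error dynamics, with $e$ in place of $\xi$.

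The kernel equations and gains in [1, Secs. III, IV] are derived by imposing this mapping property. It is therefore what the design hypothesis of [1, Th. 3] provides, and the stability proofs of [1] start from it as well. The symbols of [1] correspond to (7), (8) as follows.

| | $(p_0,p_1,h)$ | $(U_0,U_1)$ | $(G_0,G_1,\mu)$ | $(E,\bar E)$ | rate |
|---|---|---|---|---|---|
| feedback | $(w_0,\tilde w_1,\tilde\varepsilon)$ | $(I,T)$ | $(\tilde F_0,\tilde F_1,\mu_c)$ | $(\tilde A_0,0)$ | $\alpha_c$ |
| observer | $(\tilde e_0,\tilde e_1,\varepsilon_x)$ | $(\bar T^{-1},I)$ | $(\tilde{\bar F}_0,\tilde{\bar F}_1,\mu_o)$ | $(0,\tilde{\bar A}_0)$ | $\alpha_o$ |

The feedback of [1, Sec. III-D] has the form (3) with

$$
J=-(C_1B)^{-1}\bar Q_1,\qquad \bar Q_1=Q_1-K(1,1)-M(1,1), \tag{9}
$$

where $K$ and $M$ are its two kernels.

The statement of [1, Th. 3] can now be given. It assumes such designs with rates $\alpha_c,\alpha_o>0$. It further assumes, for both cascades, that $\sigma(G_0)$ and $\sigma(G_1)$ avoid the spectrum of the PDE part. These are the four nonresonance assumptions. It asserts that the closed loop is well-posed in $X\oplus X$, and that for every $0<\beta<\alpha_{cl}=\min(\alpha_c,\alpha_o)$ there is a $\kappa\geq1$ such that

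$$
\|x_{cl}(t)\|\le\kappa\,\mathrm e^{-\beta t}\|x_{cl}(0)\|,\qquad t\ge0, \tag{10}
$$

for all compatible initial states.

## III. Reduction to Exponential Solutions

### A. Stability From Eigenvalues

All systems in this paper belong to one class. Let $Y=\mathbb C^m\oplus(L_2(0,1))^r$, and let $\Lambda$ be any continuous diagonal $r\times r$ matrix on $[0,1]$ with positive diagonal. Define $Y_k$ and the norms as in (2). For $\chi=(w,x)$, consider

$$
\mathcal G\chi=(0,\Lambda x'')+\mathcal P\chi,\qquad
D(\mathcal G)=\{\chi\in Y_2:\ x'(0)=\mathcal R_0\chi,\ x'(1)=\mathcal R_1\chi\}. \tag{11}
$$

**Lemma 1.** Let the linear maps $\mathcal R_i:Y_1\to\mathbb C^r$ be bounded and $\mathcal P:Y_2\to Y$ be compact. Then $\mathcal G$ generates an analytic $C_0$-semigroup on $Y$, its resolvent is compact, and its graph norm is equivalent to $\|\cdot\|_2$. If all its eigenvalues satisfy $\operatorname{Re}s\le-\alpha$, then for each $\beta<\alpha$ there is a $\kappa\ge1$ such that, for $t>0$,

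$$
\begin{aligned}
\|\mathrm e^{t\mathcal G}\chi\|+t\,\|\mathrm e^{t\mathcal G}\chi\|_2&\le\kappa\,\mathrm e^{-\beta t}\|\chi\|, &&\chi\in Y,\\
\|\mathrm e^{t\mathcal G}\chi\|_2&\le\kappa\,\mathrm e^{-\beta t}\|\chi\|_2, &&\chi\in D(\mathcal G).
\end{aligned}\tag{12}
$$

Appendix A contains the proof.

*Remark 1.* The hypotheses can be checked by inspection. The maps $\chi\mapsto w$, $x(0)$, $x(1)$ are bounded on $Y_1$, so the $\mathcal R_i$ may be any linear combinations of them. Since $Y_2$ embeds compactly in $Y$, the map $\mathcal P$ may be any sum of an operator bounded on $Y$ and a finite-rank operator bounded on $Y_2$. In particular, Lemma 1 applies to $\mathcal A$. ◁

### B. Modes of a Backstepping Design

A *mode* is a nonzero solution of the form $\mathrm e^{st}\xi$ with $\xi$ independent of $t$. A feedback is said to have *margin* $\alpha$ if every mode of the state feedback loop satisfies $\operatorname{Re}s\le-\alpha$. An observer has margin $\alpha$ if this holds for the error dynamics.

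**Lemma 2.** A backstepping design with rate $\alpha$ has margin $\alpha$.

*Proof:* Let $\mathrm e^{st}\xi$ be a solution with $\operatorname{Re}s>-\alpha$, and let $(p_0,p_1,h)$ be the image of $\xi$ under (7). Then $\mathrm e^{st}(p_0,p_1,h)$ solves (8). Since $s\notin\sigma(G_1)$, the first equation gives $p_1=0$.

Suppose that $h\ne0$. Let $h_i$ be its first nonzero component in the lower triangular case, and its last nonzero component in the upper triangular case. The $i$th components of $Eh(0)$ and $\bar Eh$ then vanish, so that

$$
(s+\mu)h_i=\lambda_ih_i'',\qquad h_i'(0)=h_i'(1)=0 .
$$

Multiplying by $h_i^*/\lambda_i$ and integrating gives

$$
(s+\mu)\int_0^1\frac{|h_i|^2}{\lambda_i}\,\mathrm dz=-\int_0^1|h_i'|^2\,\mathrm dz ,
$$

which contradicts $\operatorname{Re}s+\mu>0$. Thus $h=0$, and $s\notin\sigma(G_0)$ gives $p_0=0$.

The three equations (7) now yield in turn $w_0=0$, then $x=0$ by Gronwall's inequality, and then $w_1=0$. Hence $\xi=0$. ∎

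## IV. State Feedback Design

Lemma 2 gives the margin of a completed backstepping design. Which margins can be attained at all is decided by the *Hautus condition*

$$
(sI-\mathcal A)D(\mathcal A)+\mathcal B\,\mathbb C^n=X. \tag{13}
$$

It can be verified by passing through the plant from the sensor to the actuator. To this end, introduce the polynomial

$$
d_1(s)=\det\begin{bmatrix}sI-F_1&-B\\ C_1&0\end{bmatrix}, \tag{14}
$$

whose roots are the invariant zeros of the actuator.

**Lemma 3.** Under (A1), condition (13) holds whenever $d_1(s)\neq0$. Under (A3), $d_1$ has degree $n_1-n$.

*Proof:* Let $(f_0,f_1,g)\in X$. By (A1), there are vectors $w_0$ and $a$ with $(sI-F_0)w_0-B_0a=f_0$. Let $x\in(H^2(0,1))^n$ solve the linear IVP

$$
sx-\Lambda x''-Ax=g,\qquad x(0)=a,\quad x'(0)=Q_0a+C_0w_0 .
$$

Since $d_1(s)\ne0$, there are $w_1$ and $u$ with

$$
(sI-F_1)w_1-Bu=f_1+B_1x(1),\qquad C_1w_1=x'(1)-Q_1x(1).
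$$

Then $\xi=(w_0,w_1,x)$ lies in $D(\mathcal A)$ and $(sI-\mathcal A)\xi-\mathcal Bu=(f_0,f_1,g)$. This proves (13).

For large $|s|$, one has $d_1(s)=\det(sI-F_1)\det(C_1(sI-F_1)^{-1}B)$. Under (A3), the leading term is $s^{n_1-n}\det(C_1B)$. ∎

**Theorem 1 (Existence of a state feedback).** Let $\alpha>0$. A feedback (3) with margin $\alpha$ exists if and only if (13) holds for all $s$ with $\operatorname{Re}s>-\alpha$. In that case, one can take $J=0$ and $\mathcal K$ bounded on $X$.

Appendix B contains the proof.

*Remark 2.* Some condition at the roots of $d_1$ is unavoidable, and [1, Lem. 3] imposes one too. For example, $n=1$, $F_1=\operatorname{diag}(0,1)$, $B=[1\ \ 0]^\top$, $B_1=0$ and $C_1=[1\ \ 1]$ satisfy (A2) and (A3). Yet the second component of $w_1$ grows like $\mathrm e^t$ for every input. ◁

## V. Observer Design

For the observer, the corresponding condition is

$$
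\ker(sI-\mathcal A)\cap\ker\mathcal C=\{0\}. \tag{15}
$$

The invariant zeros of the sensor are the roots of

$$
d_0(s)=\det\begin{bmatrix}sI-F_0&-B_0\\ C&0\end{bmatrix}. \tag{16}
$$

**Lemma 4.** Under (A2), condition (15) holds whenever $d_0(s)\ne0$. Under (A4), $d_0$ has degree $n_0-n$.

*Proof:* Let $\mathcal A\xi=s\xi$ and $\mathcal C\xi=0$. Then $(sI-F_0)w_0-B_0x(0)=0$ and $Cw_0=0$, so $d_0(s)\neq0$ forces $w_0=0$ and $x(0)=0$. The BC at $z=0$ gives $x'(0)=0$. Uniqueness for the IVP of $\Lambda x''=(sI-A)x$ yields $x=0$. What remains is $C_1w_1=0$ and $F_1w_1=sw_1$, and (A2) gives $w_1=0$. The degree is computed as in Lemma 3. ∎

**Theorem 2 (Existence of an observer).** Let $\alpha>0$. An observer (4) with margin $\alpha$ exists if and only if (15) holds for all $s$ with $\operatorname{Re}s>-\alpha$. In that case, one can take $L_0^0=L_0^1=L_1=0$.

Appendix C contains the proof.

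## VI. Observer-Based Compensator

The derivative in (5) enters only the equations for $w_1$ and $\hat w_1$. It is removed by subtracting $BJ\hat x(1,t)$ from both states, which gives the *shifted state*

$$
x_{cl}^J=\mathcal Sx_{cl}=\big(\xi-\mathcal BJ\hat x(1),\ \hat\xi-\mathcal BJ\hat x(1)\big). \tag{17}
$$

**Theorem 3 (Closed-loop stability).** Let the feedback (3) have margin $\alpha_c>0$ and the observer (4) have margin $\alpha_o>0$. By Lemma 2, this covers all backstepping designs with these rates, with no nonresonance assumption. Put $\alpha_{cl}=\min(\alpha_c,\alpha_o)$.

(a) In the state $x_{cl}^J$, the closed loop (1), (4), (5) is governed by an analytic $C_0$-semigroup on $X\oplus X$. Every compatible initial state gives exactly one solution. For each $\beta<\alpha_{cl}$, there is a $\kappa\ge1$ such that all solutions satisfy

$$
\|x_{cl}^J(t)\|\le\kappa\,\mathrm e^{-\beta t}\|x_{cl}^J(0)\|,\qquad t\ge0, \tag{18}
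$$

$$
\|x_{cl}(t)\|_2\le\kappa\,\mathrm e^{-\beta t}\min\big\{\|x_{cl}(0)\|_2,\ t^{-1}\|x_{cl}^J(0)\|\big\},\qquad t>0. \tag{19}
$$

(b) If $BJ=0$, then $x_{cl}^J=x_{cl}$ and (18) is the estimate (10). If $BJ\ne0$, there are no constants $\kappa$ and $\beta$ for which (10) holds for all compatible initial states.

Appendix D contains the proof.

*Remark 3.* Under (A3), the matrix $B$ is injective. By (9), the printed form of [1, Th. 3] therefore holds if and only if $\bar Q_1=0$. The step of [1] that fails otherwise is the return to the original coordinates. The map $\ell$ used there contains $\bar Q_1x(1)$, which is unbounded on $X$. ◁

*Remark 4.* By (6), the error dynamics have the form (11). Lemmas 1 and 2 thus give [1, Th. 2] as stated. Applied to the operator $\mathcal G_c$ of Appendix B, they give [1, Th. 1] with $w_1-BJx(1)$ in place of $w_1$. ◁

The uncorrected estimate can always be recovered by a different choice of gains.

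**Corollary 1 (Compensator without kernel equations).** Let $\alpha>0$, and suppose that (13) and (15) hold for $\operatorname{Re}s>-\alpha$. Then there is a compensator (4), (5) with $J=L_0^0=L_0^1=L_1=0$ whose closed loop is well-posed in $X\oplus X$ and satisfies (10) for every $\beta<\alpha$. The supposition holds in each of the following cases:

1. The hypotheses of [1, Th. 3] are satisfied and $\alpha=\alpha_{cl}$.
2. Assumptions (A1)–(A4) are satisfied and all roots of $d_0d_1$ have $\operatorname{Re}s\le-\alpha$.

*Proof:* Take the gains of Theorems 1 and 2 and apply Theorem 3. In case 1, the two conditions follow from Lemma 2 and the necessity parts of Theorems 1 and 2. In case 2, they follow from Lemmas 3 and 4. ∎

## VII. Example

**A scalar plant.** The failure of (10) can be seen by hand. Let $n=n_0=n_1=1$ and

$$
\Lambda=Q_1=C_1=B_0=B=C=1,\qquad Q_0=C_0=F_1=B_1=0,\qquad A=-1,\quad F_0=-2.
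$$

Then (A1)–(A4) hold. Choose the design parameters of [1] as $\mu_c=1$, $K_0=0$ and $K_{11}=2$. Both kernels vanish, and the design gives

$$
p_0=w_0,\quad h=x,\quad p_1=w_1+x(1),\qquad u=-2p_1-\partial_tx(1,t).
$$

Here $G_0=G_1=-2$, which is not among the PDE eigenvalues $-1-k^2\pi^2$, $k=0,1,\dots$ So the nonresonance assumptions on the feedback hold as well.

Start the plant and any observer in the same compatible state

$$
w_0=w_1=0,\qquad x_j(z)=z^j\big(1+(j-1)(1-z)\big),\qquad j\ge2.
$$

The error then stays zero, and $\partial_zx(1,t)=p_1(t)=\mathrm e^{-2t}$. The mean $m(t)=\int_0^1x(z,t)\,\mathrm dz$ obeys $\dot m=-m+\mathrm e^{-2t}$ with $m(0)>0$. Hence

$$
\|x_{cl}(t)\|\ge m(t)\ge\mathrm e^{-t}-\mathrm e^{-2t}
$$

for every $j$, although $\|x_{cl}(0)\|\to0$ as $j\to\infty$. The shifted state contains $p_1(0)=1$, so there is no conflict with (18).

**The plant of [1, Sec. VI].** On the diagonal, the kernel equations of [1] require

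$$
\frac{\mathrm d}{\mathrm dz}\Big(\sqrt{\lambda_i(z)}\,K_{ii}(z,z)\Big)=-\frac{A_{ii}(z)+\mu_c}{2\sqrt{\lambda_i(z)}},\qquad K_{ii}(0,0)=(Q_0)_{ii}.
$$

The function $M_{ii}(z,z)$ solves the same equation with zero right-hand side and zero initial value, so it vanishes. In that example $\lambda_2(0)=\lambda_2(1)$, $A_{22}+\mu_c>0$, $(Q_0)_{22}=1$ and $(Q_1)_{22}=3$. Therefore $K_{22}(1,1)<1$ and $(\bar Q_1)_{22}>2$. The compensator simulated there stabilizes the plant in the sense of (18) and (19), but does not satisfy (10).

## VIII. Concluding Remarks

For the systems considered, the separation principle follows from a case distinction on modes, and backstepping serves to locate these modes. Compared with Corollary 1, the backstepping design retains the advantage that no eigenfunctions of the plant have to be computed. Backstepping for actuators of higher relative degree can introduce higher time derivatives into the feedback. Such laws lie outside (3), and finding the appropriate shifted state for them is left for future work.

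## Appendix

### A. Proof of Lemma 1

The following standard facts about operators on a Hilbert space $Y$ are used.

- **(F1)** Let a Hilbert space $Y_1$ be densely and continuously embedded in $Y$. Let $a$ be a bounded sesquilinear form on $Y_1$ with $\operatorname{Re}a(\chi,\chi)\ge\delta\|\chi\|_1^2-\omega\|\chi\|^2$ for some $\delta>0$ and $\omega\in\mathbb R$. Define $\mathcal G_0\chi=f$ whenever $a(\chi,\eta)=-\langle f,\eta\rangle$ for all $\eta\in Y_1$. Then $\mathcal G_0$ generates an analytic $C_0$-semigroup [11, Ths. VI.2.1, IX.1.24].
- **(F2)** If $\mathcal G_0$ generates an analytic $C_0$-semigroup and $\mathcal P:D(\mathcal G_0)\to Y$ is compact for the graph norm, then $\mathcal G_0+\mathcal P$, with domain $D(\mathcal G_0)$, generates one too [12, Cor. III.2.17].
- **(F3)** Let $\mathcal G$ generate an analytic $C_0$-semigroup. Its orbits are smooth maps from $(0,\infty)$ into $D(\mathcal G)$ with the graph norm, and $\sigma(\mathcal G)$ meets every right half-plane in a bounded set. If $\sup\operatorname{Re}\sigma(\mathcal G)<0$, then $\|\mathrm e^{t\mathcal G}\|$ and $t\|\mathcal G\mathrm e^{t\mathcal G}\|$ are bounded on $t>0$ [12, Sec. II.4.a, Cor. IV.3.12].
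- **(F4)** The spectrum of an operator with compact resolvent consists of eigenvalues of finite algebraic multiplicity, with no finite accumulation point. The Riesz projection of finitely many of them splits the operator into a finite-dimensional part with these eigenvalues and a part with the remaining spectrum [11, Ths. III.6.17, III.6.29].

For $\chi=(w,x)$ and $\eta=(v,g)$ in $Y_1$, put

$$
a(\chi,\eta)=\int_0^1(g')^*x'\,\mathrm dz+g(0)^*\mathcal R_0\chi-g(1)^*\mathcal R_1\chi .
$$

This form is bounded on $Y_1$. By the trace inequality $|x(i)|^2\le\|x\|_{L_2}^2+2\|x\|_{L_2}\|x'\|_{L_2}$, the boundary terms of $a(\chi,\chi)$ are bounded by a constant times $\|\chi\|^{1/2}\|\chi\|_1^{3/2}$. Young's inequality therefore gives, for some $\omega$,

$$
\operatorname{Re}a(\chi,\chi)\ge\tfrac12\|\chi\|_1^2-\omega\|\chi\|^2 .
$$

To identify the operator $\mathcal G_0$ of (F1), let $\mathcal G_0\chi=f$. Testing with arbitrary $v$ and compactly supported $g$ shows that $\chi\in Y_2$ and $f=(0,\Lambda x'')$. Testing with general $g$ and integrating by parts then gives $x'(i)=\mathcal R_i\chi$ for $i=0,1$. The same integration by parts proves the converse. So $\mathcal G_0$ is the operator (11) with $\mathcal P=0$.

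The domain in (11) is closed in $Y_2$, and $\mathcal G_0$ is a closed operator that is bounded for $\|\cdot\|_2$. By the open mapping theorem, its graph norm is equivalent to $\|\cdot\|_2$. Thus (F2) applies, and $\mathcal G$ generates an analytic $C_0$-semigroup. Its graph norm is equivalent to $\|\cdot\|_2$ for the same reason. Its resolvent is compact because $Y_2$ embeds compactly in $Y$.

Finally, let all eigenvalues satisfy $\operatorname{Re}s\le-\alpha$, and let $\beta<\alpha$. By (F4), the spectrum of $\mathcal G_\beta=\mathcal G+\beta I$ lies in $\operatorname{Re}s\le\beta-\alpha<0$. In particular $\mathcal G_\beta$ is invertible, so $\|\mathcal G_\beta\cdot\|$ is equivalent to $\|\cdot\|_2$ on $D(\mathcal G)$. The first estimate in (12) is now (F3) for $\mathcal G_\beta$. The second follows by applying the first to $\mathcal G_\beta\chi$, since $\mathcal G_\beta$ commutes with the semigroup. ∎

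### B. Proof of Theorem 1

*Necessity.* Let (3) have margin $\alpha$, and put $\mathcal S_c\xi=\xi-\mathcal BJx(1)$. In the variable $\mathcal S_c\xi$, the state feedback loop has the operator

$$
\mathcal G_c=(\mathcal A+\mathcal B\mathcal K)\mathcal S_c^{-1},\qquad D(\mathcal G_c)=\mathcal S_cD(\mathcal A).
$$

The map $\mathcal S_c^{-1}$ only adds $BJx(1)$ to the actuator state, so Lemma 1 applies to $\mathcal G_c$ by Remark 1. Every eigenvector of $\mathcal G_c$ gives a mode of the loop. By (F4), $sI-\mathcal G_c$ is therefore surjective for $\operatorname{Re}s>-\alpha$. Condition (13) follows from

$$
(sI-\mathcal G_c)\mathcal S_c\xi=(sI-\mathcal A)\xi-\mathcal B\big(\mathcal K\xi+sJx(1)\big).
$$

*Sufficiency.* By Lemma 1, (F3) and (F4), the operator $\mathcal A$ has finitely many eigenvalues with $\operatorname{Re}s>-\alpha$. Their Riesz projection $\Pi$ gives a splitting

$$
X=X_+\oplus X_-,\qquad \mathcal A=\operatorname{diag}(\mathcal A_+,\mathcal A_-). \tag{20}
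$$

Here $X_+=\Pi X\subset D(\mathcal A)$ is finite-dimensional, and $\sigma(\mathcal A_-)$ lies in $\operatorname{Re}s\le-\alpha$. The projection is real, because $\mathcal A$ is real and the half-plane is symmetric about the real axis.

Applying $\Pi$ to (13) gives $(sI-\mathcal A_+)X_++\Pi\mathcal B\,\mathbb C^n=X_+$ for all $s\in\sigma(\mathcal A_+)$. By the finite-dimensional Hautus test, the pair $(\mathcal A_+,\Pi\mathcal B)$ is controllable. Pole placement [13] provides a real $K_+$ such that the spectrum of $\mathcal A_++\Pi\mathcal BK_+$ lies in $\operatorname{Re}s\le-\alpha$.

Take $\mathcal K=K_+\Pi$ and $J=0$. With respect to (20), the operator $\mathcal A+\mathcal B\mathcal K$ is block triangular, with diagonal blocks $\mathcal A_++\Pi\mathcal BK_+$ and $\mathcal A_-$. So this feedback has margin $\alpha$. ∎

### C. Proof of Theorem 2

*Necessity.* Suppose that $\xi\neq0$, $\mathcal A\xi=s\xi$ and $\mathcal C\xi=0$. Along $e=\mathrm e^{st}\xi$ one has $\Delta\equiv0$, so all injection terms vanish. This function is thus a mode of the error dynamics for every choice of gains. An observer with margin $\alpha$ therefore forces $\operatorname{Re}s\le-\alpha$.

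*Sufficiency.* Use the splitting (20), and let $\mathcal C_+$ be the restriction of $\mathcal C$ to $X_+$. By (15), the pair $(\mathcal C_+,\mathcal A_+)$ is observable. Choose a real $\mathcal L:\mathbb C^n\to X_+$ such that the spectrum of $\mathcal A_+-\mathcal L\mathcal C_+$ lies in $\operatorname{Re}s\le-\alpha$.

Define the gains by $\mathcal L\Delta=(M_0\Delta,M_1\Delta,L\Delta)$ and $L_0^0=L_0^1=L_1=0$. The error dynamics are $\dot e=(\mathcal A-\mathcal L\mathcal C)e$. This operator is block triangular, with diagonal blocks $\mathcal A_+-\mathcal L\mathcal C_+$ and $\mathcal A_-$. So the observer has margin $\alpha$. ∎

### D. Proof of Theorem 3

*Part (a).* The map $\mathcal S$ in (17) is an isomorphism of $X_2\oplus X_2$, and its inverse is obtained by replacing $J$ with $-J$. It changes only the actuator states, into $v=w_1-BJ\hat x(1)$ and $\hat v=\hat w_1-BJ\hat x(1)$. Their equations are

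$$
\begin{aligned}
\dot v&=F_1w_1+B_1x(1,t)+B\mathcal K\hat\xi\\
\dot{\hat v}&=F_1\hat w_1+B_1\hat x(1,t)+B\mathcal K\hat\xi+M_1\Delta .
\end{aligned}
$$

On all right-hand sides of the closed loop, insert (6) and $x_{cl}=\mathcal S^{-1}x_{cl}^J$. No time derivative remains there. The right-hand sides of the four BCs are linear combinations of ODE states and boundary values of $x$ and $\hat x$. Those of the ODEs are bounded on $X_2\oplus X_2$ and have finite rank. The terms $Ax$, $A\hat x$ and $L\Delta$ are bounded on $X\oplus X$.

By Remark 1, the closed loop is therefore equivalent to $\dot x_{cl}^J=\mathcal Gx_{cl}^J$, with $\mathcal G$ as in Lemma 1 and the diffusion matrix $\operatorname{diag}(\Lambda,\Lambda)$. The compatible states are exactly those in $\mathcal S^{-1}D(\mathcal G)$. By Lemma 1 and (F3), each of them gives the unique solution

$$
x_{cl}(t)=\mathcal S^{-1}\mathrm e^{t\mathcal G}\mathcal Sx_{cl}(0). \tag{21}
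$$

An eigenvalue $s$ of $\mathcal G$ gives a closed-loop mode $\mathrm e^{st}(\xi,\hat\xi)$. There are two cases.

- If $\xi\ne\hat\xi$, then $\mathrm e^{st}(\xi-\hat\xi)$ is a mode of the error dynamics, so $\operatorname{Re}s\le-\alpha_o$.
- If $\xi=\hat\xi$, then (5) coincides with (3) and $\mathrm e^{st}\xi$ is a mode of the state feedback loop, so $\operatorname{Re}s\le-\alpha_c$.

Hence (12) holds with $\alpha=\alpha_{cl}$. Inserting it in (21) proves (18) and (19).

*Part (b).* The case $BJ=0$ is immediate. Otherwise, choose $a\in\mathbb R^n$ with $BJa\ne0$ and set

$$
x_j(z)=z^j\big(I+(1-z)(jI-Q_1)\big)a,\qquad j\ge2.
$$

Then $x_j(0)=x_j'(0)=0$, $x_j(1)=a$ and $x_j'(1)=Q_1a$. With $\xi_j=(0,0,x_j)$, the initial state $x_{cl,j}(0)=(\xi_j,\xi_j)$ is therefore compatible. The functions $x_j$ are uniformly bounded, since $jz^j(1-z)\le1$, and they tend to zero on $[0,1)$. By dominated convergence,

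$$
x_{cl,j}(0)\to0,\qquad \mathcal Sx_{cl,j}(0)\to\chi=-(\mathcal BJa,\mathcal BJa)\ne0\qquad\text{in }X\oplus X.
$$

By strong continuity, there is a $t>0$ with $\mathrm e^{t\mathcal G}\chi\neq0$. By (12), the operator $\mathrm e^{t\mathcal G}$ is bounded from $X\oplus X$ into $X_2\oplus X_2$. So (21) gives

$$
x_{cl,j}(t)\to\mathcal S^{-1}\mathrm e^{t\mathcal G}\chi\ne0 .
$$

Estimate (10) would force this limit to be zero. ∎
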